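# Learning Linear Thresholds from Label Proportions of Adversarial Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), a sample is divided into bags and the learner is told only how many positive labels each bag contains. On worst-case inputs it is NP-hard to fit a linear threshold function (LTF) to these counts, even approximately and even for bags of size two. Brahmbhatt, Saket and Raghuveer gave an efficient learner under two assumptions: the feature-vectors are Gaussian, and the members of a bag are independent given their labels.

We show that, for bags of bounded size, Gaussian features alone make the problem tractable. Suppose an adversary sees $N$ iid Gaussian points in $\mathbb R^d$ and their labels, and then partitions them into bags of size at most $q$. For every fixed $q$, with sample size and time polynomial in both $d$ and $1/\varepsilon$, we compute a list of $N^{O(q)}$ LTFs that $\varepsilon$-approximates *every* LTF consistent with the counts. The algorithm also tolerates false counts. It yields an LTF satisfying almost all bags, and for fixed $q$ it learns the target from only $O(\varepsilon^{-1}\log(d/\varepsilon))$ additional labeled examples. The main ingredient is a dimension-free packing theorem: the LTFs that can be predicted with error $\delta$ from one $M$-valued description of a Gaussian vector have an $O(\delta)$-cover of size $\mathrm{poly}(M/\delta)$.

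## 1 Introduction

In *learning from label proportions* (LLP), the learner receives sets of feature-vectors, called *bags*, together with the sum of the labels in each bag. It must produce a classifier for individual feature-vectors. We study this problem for linear threshold functions (LTFs) $f(x)=\mathsf{pos}(w\cdot x-c)$, where $\mathsf{pos}$ is the indicator of the positive reals. A classifier *satisfies* a bag if it reproduces the bag's label sum.

Saket [1, 2] proved that, given bags of size at most $q$ which are all satisfied by some LTF, it is NP-hard to find an LTF satisfying a $(1/q+\varepsilon)$-fraction of them. Brahmbhatt, Saket and Raghuveer [3] asked whether this hardness persists on natural data. They showed that it does not when every bag consists of $k$ independent draws from the positive part of a Gaussian and $q-k$ independent draws from its negative part.

That model makes one assumption about the data and another about whoever forms the bags. The second is often violated by design, since bags are commonly formed by grouping on features, or by an aggregator who can see the labels [4, 5]. It is also essential to the method of [3], which detects a slight negative correlation between members of a bag along $w$. An aggregator can create such correlations in other directions.

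We remove the second assumption. The feature-vectors are an iid Gaussian sample, and everything else is chosen afterwards by an adversary.

**Our LLP List Learner** (Informal): Fix $q$. Given $N=\mathrm{poly}(d,1/\varepsilon)$ iid points from an unknown Gaussian, *any* partition of them into bags of size at most $q$, and the label sums of *any* LTF $f$, one can compute in polynomial time a list of LTFs, one of which is $\varepsilon$-close to $f$.

**Remark (Why a list).** Let $N$ be even, and let $f_1,f_2$ threshold the first two coordinates at their sample medians. The label patterns $(1,1)$ and $(0,0)$ then occur equally often, as do $(1,0)$ and $(0,1)$. Pair up opposite patterns. Every bag now has label sum $1$ under both $f_1$ and $f_2$, so no learner can tell which is the target.

### 1.1 Related Work

The closest work is [3]. Its learner returns one hypothesis (up to complementation for balanced bags) and has polynomial dependence on $q$. Our exponent grows with $q$, and the bags of [3] need not partition an iid sample, so neither result contains the other.

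Many other LLP guarantees assume that bags are random or class-conditionally independent [6, 7, 8]. Bags built from the features or labels are studied in [4, 5], where the grouping is chosen to help the learner. The bounds of [9] concern generalization of bag-level predictions and do not give an efficient algorithm. To our knowledge, no efficient algorithm was known for adversarial partitions of a Gaussian sample, even for $q=2$. Nor was it known that such bags narrow the target down to polynomially many candidates.

Our model is semi-random in the sense of [10], and our guarantee is of the list-decoding type studied in [11]. We use several ideas from the study of noisy halfspaces:

- polynomial approximation of LTFs [12, 13];
- localization to a band [14], and its combination with polynomial regression [15];
- recovery of an LTF from its Chow parameters [16];
- regression followed by a low-dimensional exhaustive search [17, 18].

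Our initialization for very biased LTFs is a form of list-decodable mean estimation [11]. A related use of an ellipsoid of possible means appears in [19]. Theorem 1.5 is related to lower bounds for compressing inner products [20], which concern worst-case sets of vectors. Here we need a bound for every family of LTFs, in terms of its own packing number, when only signs are predicted.

Sec. 1.2 defines the problem, Sec. 1.3 states the results and Sec. 1.4 outlines the proofs. Sec. 2 collects tools, and Sec. 3 establishes the properties of the sample that we use. Secs. 4, 5 and 6 prove the three theorems.

### 1.2 Problem Definition

Let $x_1,\dots,x_N$ be iid from $\mathcal D=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, where $\mu$ and $\Sigma\succ0$ are unknown. Write $\mathrm{dist}_{\mathcal D}(f,h)=\Pr_{\mathcal D}[f(x)\ne h(x)]$.

**Definition 1.1 (Bagging).** A *$q$-bagging* is a partition of $[N]$ into bags of size at most $q$, with a count $k_B\in\{0,\dots,|B|\}$ for each bag $B$. Let $B(i)$ be the bag containing $i$, and set
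$$\mathsf{BagErr}(f)=\frac1N\Big|\Big\{i:\sum_{j\in B(i)}f(x_j)\neq k_{B(i)}\Big\}\Big|.$$

The fraction of bags that $f$ fails to satisfy is at most $q\cdot\mathsf{BagErr}(f)$. The bagging may depend arbitrarily on the sample, and the counts need not come from an LTF. Running times count operations on real numbers, with the singular value decomposition as a polynomial-time primitive.

### 1.3 Our results

Our main result is proved in Sec. 4.

**Theorem 1.2.** *For every $q$ there are $C=2^{O(q)}$ and a deterministic algorithm with the following property. If $N\ge(2d)^C+\varepsilon^{-20}$, then with probability at least $1-1/N$ over the sample, for every $q$-bagging, the algorithm runs in time $N^C$ and outputs a list $\mathcal L$ of $N^{O(q)}$ LTFs such that*
$$\min_{h\in\mathcal L}\mathrm{dist}_{\mathcal D}(f,h)\le C\cdot\mathsf{BagErr}(f)+\varepsilon\qquad\text{for every LTF }f.$$
*If this is required only for LTFs with $\Pr_{\mathcal D}[f=1]\in[\beta,1-\beta]$, for a constant $\beta>0$, one can take $C=\mathrm{poly}(q)$.*

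There is no dependence on $\mu$ or $\Sigma$, and the first statement covers all offsets.

**Corollary 1.3.** *On the event of Theorem 1.2:*

*(i) The member of $\mathcal L$ with least bag error has bag error at most $(qC+1)\min_f\mathsf{BagErr}(f)+2q\varepsilon$, where $f$ ranges over all LTFs.*

*(ii) If the counts come from an LTF $f$, then $O(q\varepsilon^{-1}\log N)$ fresh labeled examples suffice to select, with probability $1-1/N$, a member of $\mathcal L$ with instance-level error $O(\varepsilon)$.*

Part (i) solves the NP-hard problem of [1, 2] whenever the points are Gaussian, however the bags and counts are chosen. Part (ii) should be compared with the $\Omega(d/\varepsilon)$ labeled examples needed without the bags [21]. In terms of privacy, no choice of bags of bounded size hides more than $O(\log N)$ bits of an $\varepsilon$-accurate description of a linear labeling rule, even from a polynomial-time observer.

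The running time rests on the following combinatorial statement, proved in Sec. 6.

**Theorem 1.4.** *There is an absolute constant $C_1\ge1$ such that, if $N\ge(2dq)^{C_1}$, the following holds with probability at least $1-N^{-2}$. For every $q$-bagging and every $\delta\ge N^{-1/10}$, any set of LTFs with bag errors at most $\delta$ and pairwise distances at least $C_1\delta$ has at most $N^{C_1q}$ members.*

We derive it from a theorem about Gaussian space, proved in Sec. 5. Given a random variable $Q$ jointly distributed with $x$, call $f$ *$\delta$-predictable* if $\Pr[f(x)\neq\hat f(Q)]\le\delta$ for some $\{0,1\}$-valued function $\hat f$.

**Theorem 1.5.** *There is an absolute constant $C_0$ with the following property. Let $x$ be a standard Gaussian vector in any dimension, let $Q$ take at most $M$ values, and let $\delta\in(0,1)$. Any set of $\delta$-predictable LTFs with pairwise distances at least $C_0\delta$ has at most $(M/\delta)^{C_0}$ members.*

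Counting the possible predictors $\hat f$ gives only $2^M$. Finally, Appendix A shows that the list in Theorem 1.2 must have polynomial size.

**Proposition 1.6.** *For every $\varepsilon>0$ there is $a>0$ such that, for large $N$ and $d\ge\log N$, with probability at least $1/2$ some $2$-bagging admits $N^a$ LTFs with bag errors at most $\varepsilon$ and pairwise distances at least $1/3$.*

### 1.4 Our Techniques

**Predicting a point from its bag-mates.** The eigenvector computed in [3] can be read as the direction in which one member of a bag best predicts another. We regress each point on its bag's count and on low-degree polynomials of its bag-mates. If $f$ satisfies a bag, then $f(x_i)$ is the count minus the labels of the mates. So the label vector of every consistent LTF lies near the span of the regressors. Since $\mathbb E[xf(x)]$ is parallel to the normal of $f$, all consistent normals lie near a single ellipsoid, determined by the fitted values.

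**The adversary has few choices.** A partition is described by $O(\log N)$ bits per point. A union bound therefore shows that the squared semi-axes of this ellipsoid sum to $O_q(\log N)$. Such an ellipsoid has a polynomial-size net at any constant accuracy.

**Theorem 1.2: from constant accuracy to $\varepsilon$.** Repeating the regression in a band around each candidate halves the error, but multiplies the number of candidates by $\mathrm{poly}(N)$. By itself this gives time $N^{O_q(\log(1/\varepsilon))}$. Theorem 1.4 lets us prune back to $N^{O(q)}$ candidates after every round.

**Theorems 1.4 and 1.5: the choices are shared among all scales.** The count and the identities of the bag-mates form an $N^{O(q)}$-valued description of a point, and every consistent LTF is predictable from it. To prove Theorem 1.5, we first use a Fourier argument to locate the normal to within a factor $O(\sqrt{\log(M/\delta)})$ of the desired accuracy. We then reveal $x$ in Gaussian increments of geometrically decreasing size. Each further halving of the uncertainty in the normal is charged to the information that $Q$ carries about a different increment. These charges sum to $O(\log M)$.

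## 2 Preliminaries

Let $\gamma=\mathcal N(0,I_d)$, and let $\phi$ be the standard normal density. We write $|\cdot|$ for the Euclidean norm and $\|p\|_2$ for the $L^2(\gamma)$ norm. Constants in $O(\cdot)$ are absolute.

**Gaussian LTFs.** For a unit vector $w$ and $c\ge0$, put $f_{w,c}(x)=\mathsf{pos}(w\cdot x-c)$ and $\bar c=1+c$. We write $f_w$ when $c$ is fixed. Integration by parts and the standard bounds on Mills' ratio give
$$\mathbb E_\gamma[xf_w(x)]=\phi(c)w,\qquad \phi(c)/\bar c\le\Pr_\gamma[f_w=1]\le2\phi(c)/\bar c.\tag{1}$$
If $w,u$ make an angle $\theta$, Plackett's formula for bivariate normal probabilities gives
$$\mathrm{dist}_\gamma(f_w,f_u)=\sqrt{2/\pi}\,\phi(c)\int_0^\theta e^{-\frac{c^2}{2}\tan^2(s/2)}\,ds.$$
Consequently
$$\tfrac13\phi(c)\min\{|w-u|,1/\bar c\}\le\mathrm{dist}_\gamma(f_w,f_u)\le2\phi(c)|w-u|.\tag{2}$$

**Standard facts.**

- The degree-$D$ Hermite truncation $p$ of an LTF $f$ has $\|p\|_2\le1$ and $\|f-p\|_2^2=O(D^{-1/2})$ [13].
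- *Hypercontractivity.* A polynomial $p$ of degree $D$ has $\|p\|_s\le(s-1)^{D/2}\|p\|_2$ for $s\ge2$. In particular, $\|p^2\|_2\le3^D\|p\|_2^2$.
- *VC inequality.* Suppose a class of $[0,1]$-valued functions has at most $G$ restrictions to any $2n$ points. Except with probability $8Ge^{-n\tau^2/32}$, all its averages over $n$ iid points are within $\tau$ of their expectations.

**Ellipsoids.** For a matrix $Y$, let $\mathcal E(Y)=\{Y^{\mathsf T}z:|z|\le1\}$. A *$\rho$-net* of a set is a collection of points that comes within distance $\rho$ of each of its elements.

**Lemma 2.1.** *If $\|Y\|_F^2\le k\rho^2$ with $k\geq 1$, then $\mathcal E(Y)$ has a $\rho$-net of size $e^{O(k)}$. It can be computed in time $e^{O(k)}$ times a polynomial in the size of $Y$.*

*Proof.* Scale so that $\rho=1$. Let $a_1,\dots,a_m$ be the semi-axes of length at least $1/2$, so $m\le4k$. Setting the other coordinates to zero moves a point by at most $1/2$. Rounding the remaining coordinates toward zero to multiples of $1/(2\sqrt m)$ moves it by at most $1/2$ and keeps it in the ellipsoid.

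The grid cubes centered at the resulting points are disjoint and lie in twice the $m$-dimensional ellipsoid. Comparing volumes, there are at most $e^{O(m)}\prod_ia_i\le e^{O(k)}$ such points. They can be enumerated one coordinate at a time. ∎

**Lemma 2.2.** *Let $(\mathcal F_j)$ be a filtration. Let $g_j$ be a standard Gaussian vector that is independent of $\mathcal F_j$ and $\mathcal F_{j+1}$-measurable. If $Q$ takes at most $M$ values, then*
$$\sum_j\mathbb E\,\big|\mathbb E[g_j\mid\mathcal F_j,Q]\big|^2\le2\log M.$$

*Proof.* A distribution with mean $m$ has relative entropy at least $|m|^2/2$ with respect to the standard Gaussian. So the $j$th term is at most $2I(g_j;Q\mid\mathcal F_j)$. By the chain rule, these mutual informations sum to at most the entropy of $Q$. ∎

## 3 Statistics of adversarial bags

Fix positive integers $J$ and $D$. For $T\subseteq[N]$, let $X_T$ be the matrix with rows $x_i$, $i\in T$.

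A *design* consists of a set $T\subseteq[N]$, a partition of $T$ into groups of size at most $q$, an integer in $[-q,q]$ for each group, and a color $l(i)\in[J]$ for each $i\in T$. Its *regressor matrix* has one row for each $i\in T$, which contains:

- the integer of the group of $i$;
- for each color $l$ and each monomial $m$ of degree at most $D$, the sum of $m(x_j)$ over the members $j\ne i$ of that group with color $l$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto the column space of this matrix.

**Definition 3.1.** The points $x_1,\dots,x_N$ are *regular* if the following hold.

**(R1)** For every polynomial $p$ of degree at most $2D$ and every Boolean combination $E$ of at most four halfspaces,
$$\Big|\frac1N\sum_ip(x_i)1_E(x_i)-\mathbb E_\gamma[p1_E]\Big|\le N^{-1/3}\|p\|_2.$$

**(R2)** Every design has $\|\Pi X_T\|_F^2\le100q(\sqrt N+|T|\log N)$.

**(R3)** If $|T|\ge d$, then $X_T=X'+X''$ with $\|X'\|_{\rm op}\le5\sqrt{|T|}$ and $\|X''\|_F^2\le10|T|\log N$.

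By (R1), if $f,h$ are LTFs or complements of LTFs, then
$$|\mathsf{BagErr}(f)-\mathsf{BagErr}(h)|\le q\big(\mathrm{dist}_\gamma(f,h)+N^{-1/3}\big).\tag{3}$$

To *whiten* the sample is to apply $x\mapsto\hat\Sigma^{-1/2}(x-\hat\mu)$, where $\hat\mu$ and $\hat\Sigma$ are the sample mean and covariance.

**Lemma 3.2.** *Suppose $N\ge((2d)^DqJ)^{C'}$ for a large absolute constant $C'$. With probability at least $1-N^{-2}$, the whitened sample is regular, and the image $\gamma'$ of $\mathcal D$ under whitening is within total variation distance $N^{-1/3}$ of $\gamma$.*

*Proof.* We first prove stronger bounds for iid points from $\gamma$. Each fails with probability $O(N^{-3})$.

*(R1), with $N^{-0.4}$ in place of $N^{-1/3}$.* There are at most $N^{0.01}$ orthonormal Hermite polynomials $h$ of degree at most $2D$. By hypercontractivity, with the required probability they are all bounded by $N^{0.01}$ on the sample. Also, values above this level contribute at most $1/N$ to $\mathbb E|h|$.

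The sets $E\cap\{\pm h>s\}$ have $N^{O(d)}$ restrictions to $2N$ points. By the VC inequality, their empirical measures are accurate to $N^{-0.47}$. Integrating over $s\in[0,N^{0.01}]$ gives error at most $3N^{-0.46}$ for each $h$. Now expand $p$ in the Hermite basis and apply Cauchy–Schwarz.

*(R2).* Fix a design with $|T|=n\ge1$. Split $T$ into $T_1,\dots,T_q$, each containing at most one member of every group. Let $\Pi_s$ project $\mathbb R^{T_s}$ onto the column space of the regressor rows indexed by $T_s$. The full column space lies in the direct sum of these spaces, so
$$\|\Pi X_T\|_F^2\le\sum_s\|\Pi_sX_{T_s}\|_F^2.$$
The projection $\Pi_s$ depends only on points outside $T_s$. Conditioned on those points, the $s$th term is chi-squared with at most $d(1+J(d+1)^D)\le\sqrt N$ degrees of freedom. By the bound $\Pr[\chi^2_m>2m+3u]\le e^{-u}$, it exceeds $2\sqrt N+21n\log N$ with probability at most $N^{-7n}$.

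There are at most $(N\cdot n\cdot J(2q+1))^n\le N^{3n}$ designs of size $n$. A union bound gives $\|\Pi X_T\|_F^2\le q(2\sqrt N+21n\log N)$ for all designs.

*(R3), with constants $4$ and $8$.* Fix $T$ with $|T|=n\ge d$. The Frobenius distance from $X_T$ to the operator-norm ball of radius $4\sqrt n$ is a $1$-Lipschitz function of $X_T$. It has median zero, because $\mathbb E\|X_T\|_{\rm op}\le2\sqrt n$. By Gaussian concentration, its square exceeds $8n\log N$ with probability at most $N^{-4n}$. Take a union bound over $T$.

*Whitening.* Up to a rotation, which affects none of the claims, the whitened points are the images of iid points from $\gamma$ under their own whitening map $x\mapsto Ux+m$. By the first part, $\|U-I\|_{\rm op}$ and $|m|$ are $O(N^{-0.4})$. An invertible affine map leaves every $\Pi$ unchanged, so (R2) and (R3) follow from the triangle inequality.

Moreover, $\|d\gamma'/d\gamma-1\|_2=O(\sqrt d\,N^{-0.4})$. This bounds the total variation distance. It also shows that replacing $\gamma'$ by $\gamma$ changes the mean of $p1_E$ by $O(\sqrt d\,N^{-0.4})\|p\|_2$, and, with hypercontractivity, that $\mathbb E_{\gamma'}p^2\le2\|p\|_2^2$. These two facts give (R1). ∎

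## 4 Proof of Theorem 1.2

**Parameters.** Let $A=64\sqrt q$ and $\eta=1/(100AqC_1)$. Let $\nu=\eta^2/(C_2q^3)$ for a large absolute constant $C_2$. For $L\ge256A$, put
$$b=2Le^{AL},\qquad\zeta=4\int_L^\infty e^{As-s^2/64}\,ds.$$
Since $As\le s^2/256$ for $s\ge L$, we have $b\zeta=O(e^{-L^2/128})$. Choose $L=O(A+\sqrt{\log(1/\nu)})$ so that $b\zeta\le\nu$, and set
$$J=\lceil b^2/\nu\rceil,\qquad D=J^2,\qquad\kappa=\nu/b.$$
The numbers $1/\eta,b,J,D,1/\kappa$ are all bounded by a fixed polynomial in $qe^{A^2}$. We take $C$ to be a sufficiently large polynomial in $qe^{A^2}$.

We condition on the events of Lemma 3.2 and Theorem 1.4, and work in whitened coordinates. For a fixed offset $c$, call a set $W$ of unit vectors an *$r$-list* if every unit vector $w$ with $\mathsf{BagErr}(f_w)\le\kappa\phi(c)r$ is within distance $r$ of $W$.

The algorithm uses two subroutines, analyzed in Secs. 4.1 and 4.2.

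**Lemma 4.1 (Initialize).** *Let $r_0=A/\bar c$, and suppose $\phi(c)r_0\ge N^{-1/15}$. An $r_0$-list of size $N^{O(q)}$ can be computed in time $N^{O(q)}$.*

**Lemma 4.2 (Refine).** *Let $w_0$ be a unit vector, let $r\le A/\bar c$, and suppose $\delta:=\phi(c)r\ge N^{-1/15}$. In time $N^{O(qb^2/\eta^2)}$ one can compute a set of unit vectors that comes within $\eta r$ of every unit vector $w$ with $|w-w_0|\le r$ and $\mathsf{BagErr}(f_w)\le\kappa\delta$.*

> **Algorithm 1: List learner for adversarial bags**
>
> 1. Whiten the sample. Put the two constant functions in $\mathcal L$.
> 2. For each $c\in\{0,1/N,2/N,\dots\}$ with $\phi(c)A/\bar c\ge N^{-1/15}$, set $r=A/\bar c$ and obtain $W_r$ from Initialize. While $\delta:=\phi(c)r\ge N^{-1/15}$:
>    - (a) Run Refine at scale $r$ from every $w_0\in W_r$.
>    - (b) Keep the outputs $u$ with $\mathsf{BagErr}(f_{u,c})\le4q\eta\delta$.
>    - (c) Let $W_{r/2}$ be a maximal $(r/4)$-separated subset of those kept. Halve $r$.
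> 3. Add to $\mathcal L$ every $f_{u,c}$ such that $u$ lies in a set $W_r$ computed for $c$.
> 4. Repeat Steps 2 and 3 with counts $|B|-k_B$, this time adding $\mathsf{pos}(c-u\cdot x)$.
> 5. Return $\mathcal L$ in the original coordinates.

*Proof (of Theorem 1.2).* Fix an offset $c$ visited in Step 2.

*Each $W_r$ is an $r$-list.* This holds initially by Lemma 4.1. Suppose it holds for $r$, and let $\mathsf{BagErr}(f_w)\le\kappa\delta/2$. Then $w$ is within $r$ of some $w_0\in W_r$, so Refine outputs some $u$ with $|u-w|\le\eta r$. By (2) and (3),
$$\mathsf{BagErr}(f_u)\le\kappa\delta+q(2\eta\delta+N^{-1/3})\le4q\eta\delta.$$
So $u$ is kept, and $w$ is within $\eta r+r/4\le r/2$ of $W_{r/2}$.

*The lists stay small.* By (2) and $1/\bar c\ge r/A$, distinct $u,u'\in W_{r/2}$ have $\mathrm{dist}_\gamma(f_u,f_{u'})\ge\delta/(6A)$. Their distance under the true distribution is therefore at least $\delta/(12A)\ge C_1\cdot4q\eta\delta$. Since $4q\eta\delta\ge N^{-1/10}$, Theorem 1.4 gives $|W_{r/2}|\le N^{C_1q}$. There are $O(N\sqrt{\log N})$ offsets and $O(\log N)$ scales. The bounds on $|\mathcal L|$ and on the running time follow.

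*Accuracy.* First let $f=f_{w,c}$, where $c\ge0$ is a multiple of $1/N$. By (1), $f$ is within $\gamma$-distance $\phi(c)r_0$ of the constant $0$. If $c$ is not visited, this is less than $N^{-1/15}$. If $\mathsf{BagErr}(f)>\kappa\phi(c)r_0$, it is less than $\mathsf{BagErr}(f)/\kappa$.

Otherwise, let $r$ be the least computed scale with $\mathsf{BagErr}(f)\le\kappa\phi(c)r$. Then $\phi(c)r\le\max\{2\,\mathsf{BagErr}(f)/\kappa,\ N^{-1/15}\}$, and $W_r$ comes within $r$ of $w$. In all cases, using (2),
$$\min_{h\in\mathcal L}\mathrm{dist}_\gamma(f,h)\le(4/\kappa)\,\mathsf{BagErr}(f)+2N^{-1/15}.$$

Every nonconstant LTF is within $\gamma$-distance $1/N$ of such an $f$ or of its complement, and Step 4 handles complements. By (3) and Lemma 3.2, this rounding and the passage from $\gamma$ to the true distribution add $O(qN^{-1/3}/\kappa)$ to the error. The total additive error is at most $N^{-1/20}\le\varepsilon$.

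Finally, suppose only LTFs with positive rate in $[\beta,1-\beta]$ matter. Their offsets are at most $c_\beta=\sqrt{2\log(2/\beta)}$. Take $A=2(1+c_\beta)$ instead, and visit only $c\le c_\beta$. Then $r_0\ge2$, so any single unit vector is an $r_0$-list. Apart from Lemma 4.1, the analysis uses only $A\ge2$. Hence $C=\mathrm{poly}(q)$. ∎

*Proof (of Corollary 1.3).* Part (i) follows from Theorem 1.2, (3) and Lemma 3.2. For (ii), choose the member of $\mathcal L$ with the fewest mistakes on the labeled examples. Apply the multiplicative Chernoff bound and a union bound over $\mathcal L$. ∎

### 4.1 Proof of Lemma 4.1

If $r_0\ge2$, output any unit vector. Otherwise $c>31\sqrt q$. Let $T$ be the union of the bags with nonzero count. If $|T|<d$, again output any unit vector; we will see that no $w$ needs to be covered in this case.

If $|T|\ge d$, clip the singular values of $X_T$ at $5\sqrt{|T|}$. This gives the closest matrix of that operator norm, and so a decomposition as in (R3). Compute a $1$-net of $\mathcal E(\sqrt{6q/|T|}\,X'')$, and output its nonzero points, normalized. By Lemma 2.1 there are $N^{O(q)}$ of them.

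Let $\mathsf{BagErr}(f_w)\le\kappa\phi(c)r_0$, and put $p=\Pr_\gamma[f_w=1]$. By (1), $p\ge N^{-1/15}/A$ and $\mathsf{BagErr}(f_w)\le p/4$. Let $P$ be the set of $i\in T$ with $f_w(x_i)=1$. A positive point outside $T$ lies in an unsatisfied bag, and a satisfied bag inside $T$ contains a positive point. So (R1) gives
$$|P|\ge pN/2\ge d,\qquad|T|\le3qpN\le6q|P|.$$

For a standard normal $G$ we have $\mathbb E[(G-c)^2\mid G>c]\le1$. Hence $\mathbb E_\gamma[(\theta\cdot(x-cw))^2f_w(x)]\le p$ for every unit vector $\theta$. By (R1), the corresponding sum over the sample is at most $2pN$. By Cauchy–Schwarz, the mean $X_T^{\mathsf T}1_P/|P|$ is within $2$ of $cw$.

The contribution of $X'$ to this mean has norm at most $5\sqrt{6q}\le13\sqrt q$. The contribution of $X''$ lies in the ellipsoid. So some net point $z$ has $|z-cw|\le16\sqrt q$. Then $z\ne0$, and $z/|z|$ is within $32\sqrt q/c\le r_0$ of $w$. ∎

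### 4.2 Proof of Lemma 4.2

Write $t=w_0\cdot x-c$, and let $x^\perp$ be the projection of $x$ onto $w_0^\perp$. Cut the band $Z=\{-Lr\le t<Lr\}$ into bands $Z_1,\dots,Z_J$ of equal width.

> **Algorithm 2: Refine**
>
> 1. Form the following design. Let $T=\{i:x_i\in Z\}$, grouped by bags. Give $i$ the color $l$ with $x_i\in Z_l$. Give the group $B\cap T$ the integer $k'_B=k_B-\sum_{j\in B\setminus T}f_{w_0}(x_j)$.
> 2. Let $X^\perp$ have rows $x_i^\perp$, $i\in T$. Put $Y=\sqrt{2b/(\delta N)}\;\Pi X^\perp$.
> 3. For each $z$ in an $(\eta/8)$-net of $\mathcal E(Y)$, and each $\alpha'$ in a grid of spacing $\eta r/4$ on $[1-r,1]$, output the normalization of $\alpha'w_0+rz$ if this vector is nonzero.

Since $cr\le A$, the density of $t$ at $rs$ satisfies
$$\phi(c+rs)\le\phi(c)e^{A|s|-r^2s^2/2}.\tag{4}$$
Thus $\gamma(Z_l)\le b\delta/J$ for every $l$. As $t$ and $x^\perp$ are independent, (R1) gives
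$$|T|\le2b\delta N,\qquad\|X^\perp\|_{\rm op}^2\le2b\delta N.\tag{5}$$
By (R2), $\|Y\|_F^2=O(qb^2\log N)$. Lemma 2.1 now gives the running time.

Fix $w$ as in the lemma. Write $w=\alpha w_0+v$ with $v\perp w_0$. Then $|v|\le r$ and $0\le1-\alpha\le\min\{r,r^2/2\}$. Let $y=(f_w(x_i))_{i\in T}$. We show that $v/r$ is within $\eta/8$ of $\mathcal E(Y)$.

**Labels outside the band are essentially known.** Let $\pi(t)=\Pr_\gamma[f_w\ne f_{w_0}\mid t]$. We claim that
$$\int_{|t|\ge Lr}\phi(c+t)\sqrt{\pi(t)}\,dt\le\zeta\delta.\tag{6}$$
For $r\ge1$ this follows from (4) and $\pi\le1$. For $r<1$, a disagreement forces
$$|t|\le|(w-w_0)\cdot x|\le\tfrac{r^2}2(c+|t|)+|v\cdot x|\le\tfrac{Ar}2+\tfrac{|t|}2+|v\cdot x|.$$
When $|t|\ge Lr$, this implies $|v\cdot x|\ge|t|/4$. So $\pi(rs)\le2e^{-s^2/32}$ for $|s|\ge L$, and (6) again follows from (4).

**The labels in the band determine $v$.** We have $\mathbb E_\gamma[x^\perp f_w]=\phi(c)v=\delta v/r$. Also $\mathbb E_\gamma[x^\perp f_{w_0}\mid t]=0$, so Cauchy–Schwarz gives $|\mathbb E_\gamma[x^\perp f_w\mid t]|\le\sqrt{\pi(t)}$. By (6) and (R1),
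$$\Big|\frac{(X^\perp)^{\mathsf T}y}{\delta N}-\frac vr\Big|\le\zeta+\frac{N^{-1/3}}\delta\le\frac\eta{16}.\tag{7}$$

**The vector $y$ is near the span of the regressors.** Let $h_l(x^\perp)$ be the LTF obtained from $f_w$ by fixing $t$ at the midpoint of $Z_l$. Let $p_l$ be its degree-$D$ Hermite truncation. For each $x^\perp$, the function $f_w$ is monotone in $t$, so it is nonconstant on at most one band. Hence
$$\sum_l\mathbb E_\gamma[(f_w-p_l)^21_{Z_l}]\le2b\delta/J+O(b\delta/\sqrt D)=O(b\delta/J).$$
Apply (R1) to $(a-p_l)^2$ on $Z_l\cap\{f_w=a\}$, for $a\in\{0,1\}$ and $l\in[J]$. The errors total $O(J3^DN^{-1/3})$, so
$$\sum_{j\in T}e_j^2=O(b\delta N/J),\qquad\text{where }e_j=y_j-p_{l(j)}(x_j).$$

The vector with entries
$$\hat y_i=k'_{B(i)}-\sum_{j\in B(i)\cap T,\ j\ne i}p_{l(j)}(x_j)$$
lies in the column space of the regressor matrix. It satisfies
$$y_i-\hat y_i=\Big(\sum_{j\in B(i)\cap T}y_j-k'_{B(i)}\Big)-\sum_{j\in B(i)\cap T,\ j\neq i}e_j.$$
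The term in parentheses has absolute value at most $2q$. It vanishes unless $f_w$ fails to satisfy $B(i)$, or $B(i)$ has a point outside $Z$ where $f_w\neq f_{w_0}$. By (6) and (R1), at most $(\kappa\delta+q\zeta\delta+qN^{-1/3})N$ indices $i$ are of these two kinds. Therefore
$$|y-\Pi y|^2\le|y-\hat y|^2\le O(q^3)(\kappa+\zeta+b/J)\,\delta N=O(q^3\nu/b)\,\delta N.$$

**Conclusion.** Combining the last bound with (5),
$$\frac{|(X^\perp)^{\mathsf T}(y-\Pi y)|}{\delta N}=O\big(\sqrt{q^3\nu}\big)\le\frac\eta{16}$$
when $C_2$ is large. By (7), $v/r$ is within $\eta/8$ of $(\Pi X^\perp)^{\mathsf T}y/(\delta N)$. This vector lies in $\mathcal E(Y)$, because $|y|^2\le2b\delta N$. So some $\alpha'w_0+rz$ in Step 3 is within $\eta r/2$ of $w$, and its normalization is within $\eta r$ of $w$. ∎

## 5 Proof of Theorem 1.5

We fix a large absolute constant $H$, and then take $C_0\ge4H^2$ sufficiently large. No implied constant depends on $C_0$. We may assume $\delta\le1/C_0$, since otherwise the set has at most one member. Let $K=\log(M/\delta)$, and let $S$ be a finite set as in the theorem. We repeatedly pass to subsets of $S$, losing a total factor $e^{O(K)}$, until one member remains.

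At most two members of $S$ are at distance less than $C_0\delta/2$ from a constant. Discard them. Keeping half of the rest, and complementing if necessary, we may assume that each is of the form $f_{w,c}$ with $0\le c\le\sqrt{2K}$. At a cost of $e^{O(K)}$, keep those whose offsets lie in one interval of length $\delta$. Replace their offsets by the least of them, $c$.

We now regard $S$ as a set of unit vectors. Each $f_w$ is $2\delta$-predictable, with predictor $\hat f_w$. Define
$$r=H\delta/\phi(c),\qquad a_w(x)=w\cdot x-c,\qquad Z_w=\{|a_w(x)|\le r\}.$$
Since $\Pr[f_w=1]\ge C_0\delta/2$, (1) and (2) give
$$r\bar c\le1/H,\qquad\Pr[Z_w]\ge H\delta,\qquad|w-u|\ge r\ \text{ for distinct }w,u\in S.\tag{8}$$

### 5.1 Reduction to diameter $O(r\sqrt K)$

This step is a Gaussian analogue of Lindsey's lemma. Let $\chi(s)=\int_1^2\psi(\xi)\sin(\xi s)\,d\xi$, where $\psi$ is a fixed smooth function supported in $(1,2)$ with $\int\psi(\xi)\xi^{-1}d\xi=1$. Then $\chi$ decays rapidly and $\int_0^\infty\chi=1$. Put $\chi_w=\chi(a_w(x)/r)$. By (8),
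$$\mathbb E[\chi_wf_w]=H\delta\int_0^\infty\chi(s)e^{-crs-r^2s^2/2}\,ds\ge H\delta\,(1-O(1/H)).$$
Replacing $f_w(x)$ by $\hat f_w(Q)$ changes this by at most $2\delta\|\chi\|_\infty$. So $\mathbb E[\chi_w\hat f_w(Q)]\ge\delta$ for large $H$. Hence some value $\omega(w)$ of $Q$ satisfies
$$\mathbb E[\chi_w1_{Q=\omega(w)}]\ge\delta/M=e^{-K}.$$

Call $w,u$ *far* if both $|w-u|$ and $|w+u|$ are at least $R$. In that case $|\xi w\pm\xi'u|\ge R$ for all $\xi,\xi'\in[1,2]$. The Gaussian characteristic function then gives
$$|\mathbb E[\chi_w\chi_u]|\le\|\psi\|_1^2\,e^{-R^2/(2r^2)}.$$
Choose $R=O(r\sqrt K)$, with $R\ge r$, so that this is at most $e^{-2K}/2$. If $m$ pairwise far vectors have the same $\omega(w)$, Cauchy–Schwarz yields
$$m^2e^{-2K}\le\mathbb E\Big(\sum_w\chi_w\Big)^2\le m\|\chi\|_\infty^2+m^2e^{-2K}/2.$$
So $m=O(e^{2K})$. It follows that $e^{O(K)}$ balls of radius $R$ cover $S$. Passing to the most populated ball, we may assume that $S$ has diameter at most $\min\{2R,2\}$.

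### 5.2 Revealing $x$ gradually

Let $\sigma_j=2^{-j}$ and $r_j=r/\sigma_j$. Let $n$ be least with $r_n\ge\min\{2R,2\}$. Then $r_n\le4$ and $n=O(\log K)$. Enlarging the probability space, write
$$x=\frac{\sqrt3}2\sum_{j=0}^n\sigma_jg_j+\sigma_{n+1}g_{n+1},$$
where the $g_j$ are independent standard Gaussian vectors. Let $\mathcal F_j$ be generated by $g_0,\dots,g_{j-1}$, and let $y_j=\mathbb E[x\mid\mathcal F_j]$. Then $x-y_j\sim\mathcal N(0,\sigma_j^2I)$ is independent of $\mathcal F_j$.

Write $\Pr_w$ and $\mathbb E_w$ for conditioning on $Z_w$. Let $g_j^w$ be the projection of $g_j$ onto $w^\perp$. Under $\Pr_w$ it is still a standard Gaussian in $w^\perp$, independent of $\mathcal F_j$. Define
$$m_{w,j}=\mathbb E_w[g_j^w\mid\mathcal F_j,Q],\qquad\Gamma_{w,j}=\mathbb E_w[m_{w,j}m_{w,j}^{\mathsf T}\mid\mathcal F_j].$$

Fix $w^\circ\in S$. Call a path $(g_0,\dots,g_{n-1})$ *good for $w$* if the following hold for all $j\le n$:

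- **(a)** $\Pr[f_w(x)\ne\hat f_w(Q)\mid\mathcal F_j]\le(16/H)\Pr[Z_w\mid\mathcal F_j]$;
- **(b)** $\sum_{i=0}^n\mathrm{tr}\,\Gamma_{w,i}\le16K$;
- **(c)** $|a_w(y_j)|\le81\sigma_j^2/r$;
- **(d)** $|(w-w^\circ)\cdot y_j|\le C_3rK^2$, for a large absolute constant $C_3$.

**Lemma 5.1.** *For each $w\in S$, the path is good for $w$ with probability at least $\delta$.*

*Proof.* We show that each condition fails with $\Pr_w$-probability at most $1/8$. This suffices because $\Pr[Z_w]\ge2\delta$.

For (a), the ratio $\Pr[f_w\ne\hat f_w\mid\mathcal F_j]/\Pr[Z_w\mid\mathcal F_j]$ is a nonnegative martingale under $\Pr_w$, with mean at most $2/H$. Apply Doob's maximal inequality. For (b), apply Lemma 2.2 under $\Pr_w$, and then Markov's inequality.

For (c) and (d), write $y_j=(1-\sigma_j^2)x+\sigma_j(1-\sigma_j^2)^{1/2}g_j'$, where $g'_j$ is standard Gaussian and independent of $x$. On $Z_w$ we have $|w\cdot x|\le\bar c$, so
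$$\frac r{\sigma_j^2}|a_w(y_j)|\le r_j^2+r\bar c+r_j|w\cdot g_j'|\le17+r_j|w\cdot g'_j|.$$
Since $\mathbb E_w\sum_jr_j|w\cdot g_j'|\le8$, Markov's inequality gives (c). The same representation gives $\mathbb E_w|(w-w^\circ)\cdot y_j|\le2R(\bar c+2)=O(rK)$. Summing over $j$ and applying Markov's inequality gives (d). ∎

Fix a path that is good for a $\delta$-fraction of $S$, and keep only those vectors. The laws of the path under $\Pr$ and under each $\Pr_w$ are equivalent, so we can choose it outside the null sets on which our conditional identities fail.

Classify the remaining vectors by the integers
$$k_j=\lceil\mathrm{tr}\,\Gamma_{w,j}\rceil\quad\text{and}\quad\lfloor a_w(y_j)/r\rfloor,\qquad j=0,\dots,n.$$
By (b) and (d), there are $K^{O(n+1)}=e^{O(K)}$ classes. Let $S_n$ be the largest. It has diameter at most $r_n$, and
$$\sum_{j=0}^n(k_j+1)=O(K),\qquad|a_w(y_j)-a_u(y_j)|\le r\quad(w,u\in S_n,\ j\le n).\tag{9}$$

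### 5.3 Halving the diameter

**Lemma 5.2.** *Let $0\le j\le n$. Every nonempty $S_j\subseteq S_n$ of diameter at most $r_j$ has a subset $S_{j-1}$ of diameter at most $r_j/2$ with $|S_{j-1}|\ge e^{-O(k_j+1)}|S_j|$.*

*Proof.* The implied constants in this proof do not depend on $H$. Fix $u\in S_j$. Let $\Pr'$ and $\mathbb E'$ denote $\Pr_u$ and $\mathbb E_u$ conditioned on $\mathcal F_j$, evaluated at the fixed path. For $w\in S_j$, write $w=\alpha u+v$ with $v\perp u$. Then $|v|\le r_j$ and $0\le1-\alpha\le\min\{r_j,r_j^2/2\}$.

We first show that $f_w$ is predictable under $\Pr'$. We have
$$\Pr[Z_w\mid\mathcal F_j]=\frac1{\sigma_j}\int_{-r}^r\phi\Big(\frac{t-a_w(y_j)}{\sigma_j}\Big)dt.$$
By (c) and (9), replacing $w$ by $u$ changes the logarithm of the integrand by at most $r_j^2+81\le97$. So (a) gives
$$\Pr{}'[f_w(x)\ne\hat f_w(Q)]\le\frac{\Pr[f_w(x)\neq\hat f_w(Q)\mid\mathcal F_j]}{\Pr[Z_u\mid\mathcal F_j]}=O(1/H).\tag{10}$$

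Next, write
$$a_w(x)=\vartheta+v\cdot(x-y_j),\qquad\text{where }\vartheta=a_w(y_j)-\alpha a_u(y_j)+\alpha a_u(x).$$
On $Z_u$, (c) and (9) give
$$|\vartheta|\le2r+\frac{r_j^2}2\cdot\frac{81\sigma_j^2}r\le43r.$$
Under $\Pr'$, the variable $\vartheta$ is independent of $g_j^u,\dots,g_{n+1}^u$. Suppose that $|v|\ge r_j/32$, so that $\sigma_j|v|\ge r/32$. Gaussian integration by parts gives
$$\mathbb E'[g_j^uf_w(x)]=\lambda\frac v{|v|},\qquad\lambda=\frac{\sqrt3}2\,\mathbb E'\phi\Big(\frac\vartheta{\sigma_j|v|}\Big)\ge\lambda_0,$$
where $\lambda_0>0$ is an absolute constant.

By (10) and Cauchy–Schwarz, replacing $f_w(x)$ by $\hat f_w(Q)$ changes this vector by $O(H^{-1/2})$. This is at most $\lambda_0/32$ for large $H$. The resulting vector is $\mathbb E'[m_{u,j}\hat f_w(Q)]$. Its inner product with any $\theta$ is at most $|\Gamma_{u,j}^{1/2}\theta|$, so it lies in $\mathcal E(\Gamma_{u,j}^{1/2})$.

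Multiplying by $|v|/\lambda\le r_j/\lambda_0$, we find that $v$ is within $r_j/32$ of
$$(r_j/\lambda_0)\,\mathcal E(\Gamma_{u,j}^{1/2}).$$
This is trivially true when $|v|<r_j/32$ as well.

The ellipsoid does not depend on $w$. By Lemma 2.1, it has an $(r_j/32)$-net of size $e^{O(k_j+1)}$. Classify $w$ by the net point nearest to $v$, and by the quarter of $[1-r_j,1]$ containing $\alpha$. Each class has diameter at most $r_j/8+r_j/4$. Take the largest class. ∎

Apply Lemma 5.2 for $j=n,n-1,\dots,0$. By (9), the total loss is $e^{O(K)}$. The final set has diameter at most $r/2$, so by (8) it has one member. The original set therefore has size $e^{O(K)}\le(M/\delta)^{C_0}$. This proves Theorem 1.5. ∎

## 6 Proof of Theorem 1.4

By affine invariance we may assume $\mathcal D=\gamma$. A bagging describes only the sample points, whereas Theorem 1.5 needs a description of a fresh point. We obtain one by a holdout argument. Put
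$$\tau=N^{-1/10},\qquad m=\lceil N^{1/4}\rceil,\qquad n=\lfloor N^{4/5}\rfloor.$$

A *codeword* is a pair $\omega=(k,V)$ with $k\in\{0,\dots,q\}$, $V\subseteq[N]$ and $|V|<q$. There are $M\le N^{2q}$ codewords. For an LTF $f$, let $\hat f(\omega)$ be $k-\sum_{j\in V}f(x_j)$, clipped to $\{0,1\}$.

For a finite multiset $S$ of LTFs, let $\rho_S(x,\omega)$ be the fraction of $f\in S$ with $f(x)\ne\hat f(\omega)$. For $I\subseteq[N]$, let $\rho_S^I(x)$ be the minimum of $\rho_S(x,\omega)$ over the codewords with $V\cap I=\emptyset$.

**The good event.** Call a set $I$ of size $n$ *faithful* if every multiset $S'$ of $m$ LTFs satisfies
$$\mathbb E_{x\sim\gamma}\,\rho_{S'}^I(x)\le\frac1n\sum_{i\in I}\rho^I_{S'}(x_i)+\tau.$$
Fix $I$, and condition on the points outside $I$. The restriction of $\rho^I_{S'}$ to any $2n$ points is determined by how the members of $S'$ label those points and the points outside $I$. So there are at most $(3N)^{(d+1)m}$ restrictions. By the VC inequality, $I$ is unfaithful with probability at most
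$$8(3N)^{(d+1)m}e^{-n\tau^2/32}\le N^{-3}.$$
By Markov's inequality, with probability at least $1-N^{-2}$, at most a $1/N$-fraction of the sets $I$ are unfaithful. This event does not refer to any bagging. We assume that it holds.

**Subsampling the LTFs.** Fix a bagging, a number $\delta\ge\tau$, and a finite set $S$ as in the theorem. We may assume $\delta\le1/C_1$. For a fixed $\omega$, the sets $\{f\in S:f(x)\ne\hat f(\omega)\}$, indexed by $x\in\mathbb R^d$, form a class of VC dimension at most $d+1$.

Since $m\tau^2\ge N^{1/20}$, we have $8M(3m)^{d+1}e^{-m\tau^2/32}<1$. By the VC inequality, some multiset $S'$ of $m$ members of $S$ satisfies
$$|\rho_{S'}(x,\omega)-\rho_S(x,\omega)|\le\tau\qquad\text{for all }x\text{ and }\omega.\tag{11}$$

**Constructing $Q$.** Let $\omega_i=(k_{B(i)},B(i)\setminus\{i\})$. If $f$ satisfies $B(i)$, then $\hat f(\omega_i)=f(x_i)$. Hence
$$\frac1N\sum_i\rho_{S'}(x_i,\omega_i)\le\delta.$$
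Choose $I$ uniformly among the sets of size $n$. Given $i\in I$, the probability that $I$ contains a bag-mate of $i$ is at most $qn/N\le\tau$. So the expectation of $\frac1n\sum_{i\in I}\rho^I_{S'}(x_i)$ is at most $2\delta$. This average is therefore at most $3\delta$ for at least a third of the sets $I$, and one of these is faithful. Fix it.

For a fresh $x\sim\gamma$, let $Q(x)$ be a codeword attaining $\rho^I_{S'}(x)$. Faithfulness and (11) give
$$\mathbb E\,\rho_S(x,Q(x))\le5\delta.$$
So at least half of the members of $S$ are $10\delta$-predictable from $Q$. Taking $C_1\ge10C_0$ large enough, Theorem 1.5 yields
$$|S|\le2\big(N^{2q}/(10\delta)\big)^{C_0}\le N^{C_1q}.\qquad∎$$

## 7 Conclusion and Future work

For bags of bounded size, random Gaussian features are enough to make LTFs tractable in LLP. However the bags are formed, the consistent LTFs fall into polynomially many clusters of diameter $O(\varepsilon)$, and all of them can be found in time polynomial in $d$ and $1/\varepsilon$.

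Our exponents are large and grow with $q$, and we have not shown that this growth is necessary. Determining the correct dependence on $q$ is the main question left open. It would also be interesting to extend Theorem 1.5 to log-concave distributions. Some distributional assumption is needed for the algorithmic result, since an adversary can assemble the hard instances of [1, 2] from a sample of a finitely supported distribution.

## References

1. R. Saket. Learnability of linear thresholds from label proportions. NeurIPS, 2021.
2. R. Saket. Algorithms and hardness for learning linear thresholds from label proportions. NeurIPS, 2022.
3. A. Brahmbhatt, R. Saket, A. Raghuveer. PAC learning linear thresholds from label proportions. NeurIPS, 2023. arXiv:2310.10098.
4. L. Chen, G. Fu, A. Karbasi, V. Mirrokni. Learning from aggregated data: curated bags versus random bags. arXiv:2305.09557.
5. S. Agarwal, Y. Makhija, R. Saket, A. Raghuveer. Aggregating data for optimal and private learning. arXiv:2411.19045.
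6. N. Quadrianto, A. Smola, T. Caetano, Q. Le. Estimating labels from label proportions. JMLR, 2009.
7. C. Scott, J. Zhang. Learning from label proportions: a mutual contamination framework. NeurIPS, 2020.
8. R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, A. Muñoz Medina. Easy learning from label proportions. arXiv:2302.03115.
9. F. Yu, K. Choromanski, S. Kumar, T. Jebara, S.-F. Chang. On learning from label proportions. arXiv:1402.5902.
10. A. Blum, J. Spencer. Coloring random and semi-random $k$-colorable graphs. J. Algorithms, 1995.
11. M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.
12. A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. FOCS, 2005.
13. A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
14. P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. J. ACM, 2017.
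15. A. Daniely. A PTAS for agnostically learning halfspaces. COLT, 2015.
16. I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC, 2018.
17. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT, 2021.
18. S. Tikhonov, A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.
19. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.
20. N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.
21. P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. IEEE Trans. Neural Networks, 1995.

## Appendix A: Proof of Proposition 1.6

Assume $\mathcal D=\gamma$, and let $\tau=(\varepsilon/24)^3$. Cut $\mathbb R$ into $2m$ intervals of equal Gaussian measure. Choose $m=m(\varepsilon)$ so large that the expected variance of a standard normal, given its interval, is at most $\tau$. Apply this partition to each of the first $k=\lfloor\log N/(2\log(2m))\rfloor$ coordinates. This divides $\mathbb R^d$ into at most $\sqrt N$ cells of equal measure, which come in opposite pairs.

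Pair the $j$th sample point of each cell with the $j$th sample point of the opposite cell, and give the pair count $1$. Put the unpaired points in singleton bags with count $0$. Comparing the numbers of points in opposite cells shows that the expected number of unpaired points is at most $N^{3/4}$.

Let $w$ be a unit vector supported on the first $k$ coordinates. Condition on the cells of all the points. For a pair $(x,y)$, the vectors $x$ and $-y$ are then independent draws from the same cell. Now let $x\sim\gamma$, and let $x'$ be redrawn within the cell of $x$. Then $\mathbb E(w\cdot(x-x'))^2\le2\tau$, and
$$\begin{aligned}\mathbb E\,\mathsf{BagErr}(f_{w,0})&\le\Pr[f_{w,0}(x)\ne f_{w,0}(x')]+N^{-1/4}\\&\le\Pr[|w\cdot x|\le\tau^{1/3}]+\Pr[|w\cdot(x-x')|>\tau^{1/3}]+N^{-1/4}\\&\le3\tau^{1/3}+N^{-1/4}\ \le\ \varepsilon/4.\end{aligned}$$

Fix $2^{\Omega(k)}$ such vectors with pairwise inner products at most $1/2$. Their LTFs have pairwise distances at least $1/3$. By Markov's inequality, the expected fraction of them with bag error above $\varepsilon$ is at most $1/4$. So with probability at least $1/2$, at least half of them have bag error at most $\varepsilon$. Their number is at least $N^a$ for some $a=a(\varepsilon)>0$. ∎
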